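# How simple is it to prove that models of language evolution are hard?

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian iterated learning models describe how a language changes as it passes from one generation of learners to the next. Woensdregt et al. (2021) showed that finding a most probable lexicon in such a model is NP-hard, and that the same holds for computing one generation of evolution. Their results need only one observation, one agent type, one parent and one child, with a production model and a learner bias that are succinctly specified and computable in polynomial time. This note proves these results, with all of these restrictions, by one short reduction. Signals are the vertices of a graph, a lexicon is a set of vertices, and the prior probability of a lexicon is proportional to the number of edges it cuts. The lexicons that can be learned are then exactly the maximum cuts. The proof uses no gadgets, auxiliary variables or case distinctions, and its only combinatorial step is that each edge is cut by half of all vertex sets.

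**Keywords:** iterated learning, language evolution, Bayesian inference, NP-hardness, maximum cut

## Introduction

> *It is an error to believe that rigor in the proof is the enemy of simplicity.*
> Hilbert (1902)

Simulations of cultural language evolution usually involve very small vocabularies. Woensdregt et al. (2021) gave a principled reason for this. They formalized the task of a single learner as LANGUAGE LEARNING and one step of transmission as CULTURAL LANGUAGE EVOLUTION, and showed both to be NP-hard, even under severe restrictions. Modellers who want to avoid this obstacle need to see where it comes from, and a proof that fits in a few lines helps them do so.

This note gives such a proof, based on two choices. The first is to make the observation uninformative. The posterior then equals the prior, and a single argument covers both learning and evolution, because it no longer matters what the parent says. The second is to let the prior be the size of a cut in a graph, divided by a constant. That constant can be written down at once, and a most probable lexicon is itself a maximum cut, with nothing to decode.

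The next section places these choices among earlier work. I then state the model, give the theorems and their proof, and consider some objections.

## Models of language evolution and their complexity

In iterated learning, each agent acquires a language from the utterances of an earlier learner (Kirby, 2001). Griffiths and Kalish (2007) treated the learners as Bayesian, and models of this kind have since been used to explain the emergence of compositional structure (Kirby, Tamariz, Cornish, & Smith, 2015). The formalization used here and all four hardness statements below are due to Woensdregt et al. (2021). Their proofs are in an online supplement that I have not been able to consult. I therefore cannot compare the two arguments line by line or exclude overlap, and I compare instead with the closest arguments for related problems.

Finding a most probable hypothesis is known to be hard in several settings (e.g., Shimony, 1994). An obvious approach here, in the spirit of Cooper (1990), is to take a uniform prior and a speaker who says "yes" exactly when the lexicon satisfies a Boolean formula. This needs two repairs. If the formula is unsatisfiable, the observation "yes" has probability zero and the posterior is undefined. In the evolution problem, moreover, the observation comes from a parent, who must be made to produce it although the reduction knows no satisfying assignment.

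One can instead encode the formula in the distribution over hypotheses, which must then sum to one. For autoregressive models, Pachet and Roy (2026, Theorem 1) arrange this with extra symbols that split the probability of each falsifying assignment. They then treat satisfiable and unsatisfiable formulas separately.

The proof below is closest to reductions that make probability proportional to the number of satisfied constraints, and it borrows that idea from them. Following the use of maximum satisfiability by Park and Darwiche (2004), de Campos (2010, Theorem 8) realizes the idea with a hidden variable that has two states per clause. Conaty, Mauá, and de Campos (2017, Theorems 1 and 3) use mixtures with degree-dependent weights, or with seven components per clause. Those authors had to build their distributions inside particular kinds of network. The present model requires no network, so one formula suffices. The count that normalizes this formula is the classical one showing that a random cut contains half of the edges on average (see Alon & Spencer, 2016, Chapter 2). The contribution of this note is to combine these ingredients so that neither repairs nor auxiliary structures are needed.

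## Computational-level model of language evolution

The definitions are those of Woensdregt et al. (2021). There are finite sets of signals $S$, referents $R$ and agent types $T$. A *lexicon* $l$ specifies for each signal and each referent whether the two are linked, so there are $2^{|S||R|}$ lexicons. The hypothesis space $H$ consists of all pairs $(l,t)$ of a lexicon and a type. A *learner bias* is a probability distribution $\Pr(l,t)$ on $H$. A *production model* gives a distribution $\Pr(s\mid r,l,t)$ on signals for each referent and hypothesis.

**LANGUAGE LEARNING**

*Input:* Sets $S$, $R$ and $T$, a production model, a learner bias, and a set $O$ of observed signal-referent pairs.

*Output:* A hypothesis $(l,t)\in H$ maximizing
$$\Pr(l,t\mid O)\;\propto\;\Pr(l,t)\prod_{(s,r)\in O}\Pr(s\mid r,l,t).$$

**CULTURAL LANGUAGE EVOLUTION**

*Input:* Sets $S$, $R$ and $T$, a production model, and an error rate $\varepsilon\in[0,1]$. A set $A$ of parents, each with a hypothesis $(l_a,t_a)$, an integer fitness $f(a)$ and a list $I_a$ of referents. A set $C$ of children, each with a learner bias.

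*Output:* A hypothesis for each child, obtained as follows. A parent $a$ is drawn with probability proportional to $f(a)$. For each $r\in I_a$, a signal is drawn from $\Pr(s\mid r,l_a,t_a)$ and, with probability $\varepsilon$, replaced by a uniformly chosen different signal. The child's hypothesis is an output of LANGUAGE LEARNING for the resulting signal-referent pairs and the child's own bias.

As in the original model, $H$ is given implicitly. The bias and the production model are accordingly supplied as programs or circuits. (If they were supplied as tables over $H$, exhaustive search would take time polynomial in the input size.) They are *polynomial-time computable* if their values can be computed exactly in time bounded by a fixed polynomial in the input size.

To show that either problem is NP-hard, it suffices to solve an NP-complete problem in polynomial time with one call to it. For CULTURAL LANGUAGE EVOLUTION, the reduction will succeed for every outcome of the random draws.

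## Computational complexity analyses

The statements keep the numbering of Woensdregt et al. (2021).

**Theorem 1.** *It is NP-hard to compute LANGUAGE LEARNING.*

Unless P = NP, then, no polynomial-time algorithm always finds a most probable hypothesis.

**Theorem 2.** *Theorem 1 remains true for inputs with $|O|=|T|=1$ in which both the learner bias and the production model are polynomial-time computable.*

Thus a best hypothesis can be hard to find even when any two hypotheses are easy to compare.

**Corollary 3.** *It is NP-hard to compute CULTURAL LANGUAGE EVOLUTION.*

The difficulty arises within one generation, and the last theorem shows that the smallest population suffices.

**Theorem 4.** *Corollary 3 remains true for inputs with $|A|=|C|=|T|=1$ and $|I_a|=1$ in which both the child's bias and the production model are polynomial-time computable.*

### Proof of the four statements

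For a simple graph $G=(V,E)$ and a set $l\subseteq V$, let $\operatorname{cut}(l)$ be the number of edges with exactly one endpoint in $l$. Call $l$ a *maximum cut* if it maximizes this number. The only external result needed is the standard one that MAX CUT is NP-complete: given $G$ and an integer $k$, decide whether $\operatorname{cut}(l)\ge k$ for some $l$ (Garey, Johnson, & Stockmeyer, 1976). Any maximum cut answers this question.

*Proof.* Let $G$ have $n$ vertices and $m\ge1$ edges, the edgeless case being trivial. Take $S=V$, $R=\{r\}$ and $T=\{t\}$. A lexicon is then a set $l\subseteq V$, namely the signals linked to $r$. Define
$$\Pr(s\mid r,l,t)=\frac1n,\qquad\qquad \Pr(l,t)=\frac{\operatorname{cut}(l)}{m\,2^{n-1}}.\tag{1}$$
Each edge has exactly one endpoint in $2\cdot2^{n-2}=2^{n-1}$ of the sets $l$, so the bias sums to one. Both functions are computed exactly, in polynomial time, by fixed programs with $G$ attached. The instance can therefore be built in polynomial time.

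The likelihood in (1) is a positive constant. After any single observation $(s,r)$, the posterior therefore equals the bias, which is proportional to $\operatorname{cut}(l)$. So with $O=\{(s,r)\}$, for any $s\in V$, the lexicons that LANGUAGE LEARNING can output are exactly the maximum cuts of $G$. This proves Theorem 2, and hence Theorem 1.

Now add one child with this bias and one parent $a=(\emptyset,t)$ with $f(a)=1$ and $I_a=(r)$, and fix any $\varepsilon$. The child observes a single pair $(s,r)$ and so, whatever $s$ is, learns a maximum cut of $G$. This proves Theorem 4, and hence Corollary 3. ∎

Table 1 shows a complete instance. The construction is also a many-one reduction to the decision version of learning: $G$ has a cut of size at least $k$ exactly when some hypothesis has posterior probability at least $k/(m2^{n-1})$.

| Lexicon | ∅ | {u} | **{v}** | {w} | {u,v} | **{u,w}** | {v,w} | {u,v,w} |
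|---|---|---|---|---|---|---|---|---|
| Prior = posterior | 0 | 1/8 | **2/8** | 1/8 | 1/8 | **2/8** | 1/8 | 0 |

*Table 1: The reduction applied to the path u–v–w. The most probable lexicons, in bold, are its two maximum cuts.*

## Discussion

All four statements follow from Equation (1). Three objections may come to mind. The theorems do not depend on the answers, but the answers show which features of the construction are only conveniences.

First, a speaker who ignores the lexicon may seem artificial. One can instead use a literal speaker, who chooses uniformly among the signals linked to the intended referent, or among all signals if none is linked. Add a second referent $r'$, so that a lexicon is a pair $(l,l')$ of subsets of $V$. Give this pair prior probability $\operatorname{cut}(l)/(m2^{2n-1})$, and let the single observation be $(s,r')$. Its likelihood depends only on $l'$ and is positive for $l'=\{s\}$. In every most probable pair, $l$ is therefore still a maximum cut.

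Second, the hardness may seem to require a special bias. The cut can equally be placed in the production model, with a uniform bias. Take $S=\{\text{yes},\text{no}\}$ and $R=V$. Let the speaker say "yes" with probability $\operatorname{cut}(X)/m$, where $X$ is the set of referents linked to "yes". After one observed "yes", the most probable lexicons are those in which $X$ is a maximum cut. A parent with the empty lexicon supplies this observation with certainty when $\varepsilon=1$.

Third, one may suspect that MAX CUT does some special work. It only gives the shortest formula. Starting from 3-SAT with $n$ variables and $m$ clauses, each on three distinct variables, read $l$ as the set of true variables. Let its prior be the number of clauses it satisfies divided by $7m2^{n-3}$, which is the distribution in the proof of Theorem 3 of Conaty et al. (2017). This sums to one because each clause is satisfied by $7\cdot2^{n-3}$ assignments. A most probable lexicon then satisfies the formula whenever any assignment does.

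Like the original theorems, these results concern exact maximization in the worst case. The proof gives no hardness for learners who sample from the posterior (Griffiths & Kalish, 2007). Indeed, sampling from the distribution in (1) is easy: choose a random edge, include exactly one of its endpoints at random, and include every other vertex independently with probability one half.

The proof also bears on the search for tractable versions of the model. The bias in (1) is a sum of simple preferences, each saying that exactly one of two competing words should name the referent. Requiring a bias to be easy to evaluate, easy to sample, and a sum of preferences about pairs of words thus still leaves maximization NP-hard. Unless P = NP, a restriction that yields tractability has to go further, for instance by limiting which words may compete with one another.
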